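# Hidden Rotation: The Minimax Risk and Memory Cost of Tracking a Well-Conditioned Covariance in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A rigidly rotating covariance matrix has an angular velocity in $\mathfrak{so}(d)$, much of which can be invisible at a given moment. We determine what this costs in the model behind Li's K-GMRF tracker. The spectrum $\Lambda$ is known, each of $T$ frames contains $m$ Gaussian samples, and the angular velocity has total variation at most $vT$. We assume that the observed covariance has condition number at most $\kappa$.

**We give the minimax squared Frobenius risk by one explicit formula for all $d$, $m$, $v$ and all such spectra**, up to factors depending only on $\kappa$ and an additive start-up term of order $d^2\log(dmT)/(mT)$. No spectral gap, speed limit or initialization is needed. For small $v$ the formula equals $d\,m^{-4/5}(v\|\Lambda-\mu I\|_{2/3})^{2/5}$, where $\mu$ is a median eigenvalue and $\|\cdot\|_{2/3}$ is the Schatten quasi-norm. With one sample per frame, a unit spike can be tracked with vanishing long-run error exactly when $v=o(d^{-5/2})$, although $v$ almost as large as $d^{-2}$ is tolerable if the velocity has no invisible part.

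We also prove that, under exactly constant rotation, small steady-state error requires of order $d^2$ bits of memory even at rank one, and that this suffices up to a logarithm. The upper bounds are information-theoretic, and we do not claim computational efficiency.

## 1. Introduction

Covariance descriptors are a standard representation in visual tracking [2, 3], and they move as the scene moves. Li [1] modeled this motion as rigid rotation on an isospectral orbit, with difficulty measured by the total variation $V_\Omega$ of the angular velocity. The resulting tracker, K-GMRF, carries a velocity in the Lie algebra. That work raises two basic questions: how accurately can a rotating covariance be tracked, and what must a tracker remember in order to avoid lag?

The analysis in [1] is local, needs a whitened spectral gap $\Delta_{\rm wh}>0$, and has constants that depend on the whole spectrum. Its proposed rate, $\sigma^2/(m\Delta_{\rm wh}^2)+V_\Omega/T$, is stated for fixed-gain filters. Noncommutativity is treated there as a correction to the constants.

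We answer both questions for well-conditioned covariances, uniformly in the dimension and the spectrum. Both answers are governed by *hidden rotation*, the part of the velocity that does not move the covariance now but will move it later.

A rank-one example shows the mechanism. Let the eigenvector sweep through about $d$ orthogonal directions, spending $\ell$ frames near each. One change of velocity, of Frobenius size $x\sqrt d$, can attach an independent push of size $x$ to every direction. Each push stays invisible until the eigenvector arrives, so the change lasts for $d\ell$ frames. A budget of $v$ per frame therefore buys a fresh push of size $\sqrt d\,v\ell$ every $\ell$ frames. Paying for each push separately buys only $v\ell$.

**Contributions.** All results assume a known spectrum, Wishart frames and condition number at most $\kappa$.

- **A sharp spectral law.** The minimax risk is an explicit function $\Psi(v)$ of the whole spectrum, up to $\kappa$-dependent factors and a start-up term (Theorems 1 and 2). The lower bound holds even for offline estimators.
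- **A memory threshold.** With at most $d^2/540$ bits, every tracker has a quantified error floor on some constant rotation. With $O_\kappa(d^2\log(d/\varepsilon))$ bits, steady-state risk $\varepsilon$ is attainable at every speed (Theorem 3).
- **New exponents and a phase transition.** Slow drift is governed by a Schatten-$2/3$ quasi-norm, and power-law spectra have an elbow at decay exponent $3/2$. For spikes we locate the trackability threshold and prove that hidden rotation moves it by a power of $d$ (Section 4).

**Positioning.** This paper is about limits, and it gives a benchmark for practical kinetic filters. It contains no experiments. No theorem of [1] is used in the proofs.

## 2. Related Work

**Covariance tracking.** Region covariances and their Riemannian treatment originate in [2, 3, 4]. The orbit model, the Wishart frames and the budget $V_\Omega$ are taken from [1]. Li and Song [5] study higher-order predictors for a moving empirical optimum when the population parameter is fixed.

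**Subspace tracking.** Bienstock et al. [6] obtain a cube-root rate for streaming PCA when the first difference of the covariance is bounded. Velocity models on the Grassmannian appear in the Bayesian tracker of Srivastava and Klassen [7], in geodesic fitting [8], and in regularized least squares [9]. These models use tangent velocities, which have no hidden part. We know of no earlier dimension-sharp rate for Lie-algebra velocities.

**Trend estimation.** For scalar signals whose derivative has bounded variation, the exponent $2/5$ is classical [10]. Baby and Wang [11] attain it online up to logarithms. Applying that theory to the $r(d-r)$ tangent coordinates of a rank-$r$ orbit suggests a dimension factor $(rd)^{4/5}$. The true factor is $d\,r^{3/5}$.

**Drifting comparators.** Moroshko, Vaits and Crammer [12] analyze Kalman-like regression against a drifting parameter. The lower bound of Y. Li et al. [13] hides independent signs in many coordinates and reveals them one at a time, which is the closest precedent for our mechanism. There the adversary chooses the losses freely. Here the target's own rotation must do the revealing, within the same budget and for all eigenvalue scales at once.

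**Proof techniques.** Our oracle inequality follows the analysis of tempered posteriors [14], with Gaussian comparison laws as in [15]. The lower bounds use Fano's method [16]. Theorem 3 is a quantitative relative of the internal model principle [17], and its positive half uses a finite-memory switching rule in the spirit of Robbins [18].

## 3. The Spectral Law

### 3.1 Geometric Setup and Observation Model

Let $d\ge2$, and let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$ and $\lambda_1>\lambda_d$. Repeated eigenvalues are allowed. Put $\mathcal O_\Lambda=\{Q\Lambda Q^\top:Q\in SO(d)\}$.

**Definition 1 (Motion class).** The class $\mathcal P_T(v)$ consists of all motions with $M_1\in\mathcal O_\Lambda$, $\Omega_t\in\mathfrak{so}(d)$, and
$$M_{t+1}=e^{\Omega_t}M_te^{-\Omega_t},\qquad \sum_{t=1}^{T-1}\|\Omega_{t+1}-\Omega_t\|_F\le vT .$$
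The *hidden part* of $\Omega_t$ is its orthogonal projection onto $\{X\in\mathfrak{so}(d):[X,M_t]=0\}$.

**Assumption 1 (Well-conditioned Wishart frames).** The frames $C_t$ are independent, and $mC_t\sim\mathcal W_d(m,S_t)$ with $S_t=M_t+\sigma^2I$ and integer $m\ge1$. The parameters $\Lambda,\sigma^2,m$ are known. Units are chosen so that $I\preceq S_t\preceq\kappa I$.

This assumption is in force throughout. The symbols $\lesssim$ and $\asymp$ hide factors depending only on $\kappa$, and $c,c_1,c_2$ denote positive universal constants.

A *tracker* outputs $\hat M_t\in\mathcal O_\Lambda$ as a function of $C_1,\dots,C_t$. Its risk is
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\|\hat M_t-M_t\|_F^2 .$$
Write $\mathcal R_T^*(v)$ for the infimum over trackers of $\sup_{\mathcal P_T(v)}\mathcal R_T$. The affine-invariant distance between $\hat M_t+\sigma^2I$ and $S_t$ is within a factor $\kappa$ of the Frobenius distance, so all rates also hold for that loss.

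**Definition 2 (Spectral rate function).** Put $p=\lfloor d/2\rfloor$, $\mu=\lambda_{p+1}$, $b_i=\lambda_i-\mu$, $a_i=|b_i|$ and $\nu=d/m$. For $x\ge0$ let
$$f_i(x)=\min\{a_i^2,\ (\nu a_ix)^{2/3},\ \nu\},\qquad F(x)=\sum_{i=1}^df_i(x).$$
The function $xF(x)$ increases continuously and strictly from $0$ to $\infty$. Define
$$\boxed{\ \Psi(v)=F(x_*),\qquad\text{where}\quad x_*F(x_*)=\nu\sqrt d\,v.\ }\tag{1}$$

The three terms in $f_i$ are the costs of ignoring eigenvector $i$, following it against an unpredictable velocity of size $x$, and re-estimating it in every frame. Equation (1) fixes the size of unpredictable velocity that the budget can sustain.

### 3.2 A Kinetic Gibbs Filter

Write $[A]_q$ for a best approximation of a symmetric matrix $A$ by a symmetric matrix of rank at most $q$. All ties below are broken measurably.

**Algorithm 1.** The inputs are $\Lambda,\sigma^2,m,T$ and $v>0$.

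*Tuning.* Let $x=\max\{x_*,(mT)^{-3/2}\}$ and $f_i=f_i(x)$. Let $I_0=\{i:f_i=a_i^2\}$ and $I_2=\{i\notin I_0:f_i=\nu\}$, and let $I_1$ contain the remaining indices. Set
$$q=|I_2|,\qquad h_i=\frac{f_i}{\nu},\qquad N=\Big\lceil \frac xv\Big\rceil,\qquad g=\frac{Nv}{2x\sqrt d},\qquad \beta=\frac m{32\kappa^2}.$$
Cut time into $K=\lceil T/N\rceil$ consecutive blocks of length $N$, the last possibly shorter.

*Prior $\pi$.* Draw independent labels $j_k\ge1$ with $\Pr(j_k=j)=2^{-j}$. Each occurrence of $\Gamma\in\mathbb R^{d\times d}$ or $\gamma\in\mathbb R^d$ denotes a fresh array of independent $\mathcal N(0,1/d)$ entries.

1. **Kick.** Set $\tilde R_1=\Gamma$ and $\tilde R_{k+1}=\tilde R_k+x\sqrt{gj_k}\,\Gamma$.
2. **Drift.** For $i\in I_1$ set $\tilde u_{i,1}=\gamma$. For $t$ in block $k$ set
$$\tilde u_{i,t+1}=\tilde R_k\bar u_{i,t}+x\sqrt{j_k/h_i}\,\gamma,\qquad \bar u_{i,t}=\tilde u_{i,t}/\max\{1,|\tilde u_{i,t}|\}.$$
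3. **Assemble.** Choose orthonormal vectors $(o_{i,t})_{i\in I_1}$ minimizing $\sum_{I_1}a_i^2|o_{i,t}-\tilde u_{i,t}|^2$. Set $\tilde S_t=(\mu+\sigma^2)I+\sum_{I_1}b_io_{i,t}o_{i,t}^\top$.

*Measurement.* After frame $t$, form
$$\Sigma_t=\tilde S_t+[C_t-\tilde S_t]_q,\qquad d\pi_t\propto e^{-\beta\sum_{s\le t}\|C_s-\Sigma_s\|_F^2}\,d\pi,\qquad \hat S_t=\mathbb E_{\pi_t}\Sigma_t.\tag{2}$$
Output a point $\hat M_t\in\mathcal O_\Lambda$ nearest to $\hat S_t-\sigma^2I$.

**Remark 1 (Relation to K-GMRF).** Given the labels, the prior is a constant-velocity Markov model with Gaussian transitions, in the spirit of [1]. Each eigenvector has its own bandwidth $h_i$, and the labels absorb bursts of acceleration. The filter keeps a full posterior, so it retains uncertainty about velocity components that it has not yet seen.

### 3.3 Minimax Tracking Risk

**Theorem 1 (Upper bound).** Under Assumption 1, for all $v\ge0$ and $T\ge1$,
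$$\mathcal R_T^*(v)\ \lesssim\ \Psi(v)+\frac{d^2\log(dmT)}{mT}.$$
For $v>0$, Algorithm 1 attains this bound.

*Proof.* We compare the prior with a process that fluctuates isotropically around the true motion. See Appendix A. ∎

**Theorem 2 (Matching lower bound).** Under Assumption 1, let $v>0$ and $T\ge36d^2/(m\Psi(v))$. Every estimator has
$$\mathcal R_T\ \ge\ c\,\Psi(v)$$
on some motion in $\mathcal P_T(v)$. This holds even if the estimator sees all $T$ frames and knows $(M_1,\Omega_1)$. The motion can be chosen with $\|\Omega_t\|_{\rm op}\le1$ and $\|\Omega_{t+1}-\Omega_t\|_{\rm op}\le v/\sqrt d$ for every $t$.

*Proof.* Selected eigenvectors sweep through private subspaces, with dimensions proportional to $f_i(x_*)$. These subspaces are then tilted slowly and at random. See Appendix B. ∎

Together the two theorems give
$$\mathcal R_\infty^*(v):=\limsup_{T\to\infty}\mathcal R_T^*(v)\ \asymp\ \Psi(v).\tag{3}$$
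Since $\Psi(v)\to0$ as $v\to0$, the floor of order $1/m$ stated in [1] for fixed-gain filters is not a limit on causal tracking.

### 3.4 Memory Needed under Constant Rotation

A *$B$-bit tracker* has a state $W_t\in\{0,1\}^B$, with $W_0$ fixed, and computes $(W_t,\hat M_t)=\phi_t(W_{t-1},C_t)$. The measurable maps $\phi_t$ are arbitrary and may depend on time. Only the memory carried between frames is limited.

**Theorem 3 (Memory threshold).** Under Assumption 1, consider motions with $\Omega_t\equiv\Omega^*$ for an unknown $\Omega^*$.

(i) Let $0<\omega\le1$ and $B\le d^2/540$. For every $B$-bit tracker there is such a motion with $\|\Omega^*\|_{\rm op}\le\omega$ and
$$\limsup_{T\to\infty}\mathcal R_T\ \ge\ c\sum_{i=1}^d\min\Big\{a_i^2,\ \frac{d\,\omega}{m}\Big\}.$$

(ii) For $0<\varepsilon\le1/2$ there is a tracker with $B\lesssim d^2\log(d/\varepsilon)$ such that $\limsup_T\mathcal R_T\le\varepsilon$ for every $M_1$ and every $\Omega^*$.

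*Proof.* See Appendix C. ∎

Li [1] attributes lag to the absence of a velocity state. Part (i) shows that a tangent velocity is not enough. A rank-$r$ tracker storing a basis and a tangent velocity, at $b$ bits per number, falls under (i) once $d$ exceeds a constant multiple of $rb$.

## 4. Consequences

Put $\vartheta=d^{5/2}v/m^2$. The statements in this section are proved in Appendix D.

**Corollary 1 (Schatten-$2/3$ law).** Let $\|\Lambda-\mu I\|_{2/3}=(\sum_ia_i^{2/3})^{3/2}$. Then
$$\Psi(v)\le d\,m^{-4/5}\big(v\,\|\Lambda-\mu I\|_{2/3}\big)^{2/5},$$
with equality for all $v$ below a positive threshold depending on $(\Lambda,m)$.

**Corollary 2 (Spikes and the phase transition).** Let $\sigma^2=1$ and $\Lambda=a\operatorname{diag}(I_r,0)$, with $1\le r\le d/2$ and $0<a\le\kappa-1$. Then
$$\mathcal R_\infty^*(v)\asymp\min\Big\{ra^2,\ \frac{rd}m,\ \frac{d\,r^{3/5}(av)^{2/5}}{m^{4/5}}\Big\}.$$
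Along any sequence of such problems with $\kappa$ fixed, $\mathcal R_\infty^*=o(ra^2)$ if and only if
$$\min\Big\{\frac d{ma^2},\ \frac{d^{5/2}v}{rm^2a^4}\Big\}\to0.$$

Here $ra^2$ is the order of the risk of guessing. The next result shows that hidden rotation is responsible for the exponent $5/2$.

**Proposition 1 (No hidden part).** In the setting of Corollary 2, restrict $\mathcal P_T(v)$ to motions in which every $\Omega_t$ has zero hidden part. With $\mathcal D=rd\log(dmT)$, some tracker achieves
$$\mathcal R_T\lesssim(\mathcal D/m)^{4/5}(av)^{2/5}+\mathcal D/(mT)$$
on this whole class.

For example, take $r=m=a=1$, $v=d^{-5/2}$ and $T=36d^2$. Without hidden rotation the risk is $O(d^{-1/5}\log^{4/5}d)$, which tends to zero. With it, Theorem 2 bounds the risk below by a universal constant.

**Corollary 3 (Power-law spectra).** Let $\sigma^2=1$ and $m\le d$. Let $\lambda_i=i^{-\alpha}$ for $i\le p$ and $\lambda_i=0$ otherwise. Up to factors depending only on $\alpha$:

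| Decay | Range of drift | $\mathcal R^*_\infty(v)$ |
|---|---|---|
| $1/2<\alpha<3/2$ | $d^{1-4\alpha}\le\vartheta\le1$ | $\vartheta^{(2\alpha-1)/(4\alpha-1)}$ |
| $\alpha>3/2$ | $0<\vartheta\le1$ | $\vartheta^{2/5}$ |

## 5. Conclusion

For a well-conditioned covariance with known spectrum, one scalar equation determines the long-run minimax tracking risk in every dimension. The risk depends on the distances of the eigenvalues from their median, and no gap enters. Hidden rotation raises the risk of low-rank tracking by a power of the dimension. It also forces a tracker with small steady-state error to carry memory of the order of the dimension of the full Lie algebra.

**Limitations.** Algorithm 1 needs $v$ and $T$ and requires a high-dimensional integral. The tracker in Theorem 3(ii) may take exponentially long to lock. We do not determine the dependence on $\kappa$ or the sharp start-up term. The risk is that of filtering with every frame observed.

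**Future work.** The main open question is whether a polynomial-time tracker attains $\Psi$. Laws for ill-conditioned spectra and for prediction through occlusions are also not covered here.

## Appendix A. Proof of Theorem 1 (Upper Bound)

### A.1 Standard Facts

- **(F1)** For skew $A,B$, Duhamel's formula gives $\|e^A-e^B\|\le\|A-B\|$ and $\|[e^A,e^B]\|\le\|[A,B]\|$, in both operator and Frobenius norm.
- **(F2)** For bounded $h$, we have $-\log\mathbb E_\pi e^{-h}=\min_\varrho\{\mathbb E_\varrho h+{\rm KL}(\varrho\|\pi)\}$. The minimum is attained at $d\varrho\propto e^{-h}d\pi$.
- **(F3)** We have $\mathbb E\|C_t-S_t\|_{\rm op}^2\lesssim\nu+\nu^2$, by integrating the tail bound in [19, Thm. 4.6.1].
- **(F4)** A standard Gaussian $p\times n$ matrix has expected operator norm at most $\sqrt p+\sqrt n$ [19, Thm. 7.3.1].

### A.2 An Oracle Inequality

**Lemma 1.** Suppose $S_t=S_t^\circ+L_t$, where $\operatorname{rank}L_t\le q$ and $I\preceq S_t^\circ\preceq\kappa I$. Let $\pi$ be any prior on a parameter that determines matrices $I\preceq\tilde S_t\preceq\kappa I$. Define $\hat S_t$ by (2) with $\beta=m/(32\kappa^2)$. For every law $\varrho$ that does not depend on the data,
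$$\sum_t\mathbb E\|\hat S_t-S_t\|_F^2\le4\sum_t\mathbb E_\varrho\|\tilde S_t-S_t^\circ\|_F^2+\frac4\beta{\rm KL}(\varrho\|\pi)+128q\sum_t\mathbb E\|C_t-S_t\|_{\rm op}^2 .$$

*Proof.* **Step 1: Pointwise bounds.** Fix $t$. Write $Z=C_t-S_t$, $U=\Sigma_t-S_t$, $D=\tilde S_t-S_t^\circ$ and $D'=D-[D]_{2q}$. Put
$$\xi_t=\|C_t-\Sigma_t\|_F^2-\|Z\|_F^2=\|U\|_F^2-2\langle Z,U\rangle .$$
The matrix $U-D$ has rank at most $2q$, so the Eckart–Young theorem gives $\|D'\|_F\le\|U\|_F$. Hence $U-D'$ has rank at most $4q$ and Frobenius norm at most $2\|U\|_F$. It follows that
$$2|\langle Z,U-D'\rangle|\le8\sqrt q\,\|Z\|_{\rm op}\|U\|_F\le\tfrac12\|U\|_F^2+32q\|Z\|_{\rm op}^2 .$$
With $\varphi_t=\frac14\|D'\|_F^2-2\langle Z,D'\rangle$, we obtain
$$\xi_t\ge\tfrac14\|U\|_F^2+\varphi_t-32q\|Z\|_{\rm op}^2.\tag{4}$$
Since $L_t$ is a competitor in the rank-$q$ approximation, we also have $\|C_t-\Sigma_t\|_F\le\|Z-D\|_F$. Thus $\mathbb E\xi_t\le\|D\|_F^2$ for each fixed parameter.

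**Step 2: Exponential moment.** For a fixed parameter, $D'$ is deterministic and $\|D'\|_{\rm op}\le\kappa$. For standard normal $z$ and $|u|\le1/4$ we have $\log\mathbb Ee^{u(z^2-1)}\le2u^2$. Apply this to the eigenvalues of $(2\beta/m)S_t^{1/2}D'S_t^{1/2}$, which have modulus at most $1/16$. This gives
$$\log\mathbb Ee^{2\beta\langle Z,D'\rangle}\le\frac{8\beta^2\kappa^2}m\|D'\|_F^2=\frac\beta4\|D'\|_F^2 .$$
Therefore $\mathbb Ee^{-\beta\varphi_t}\le1$.

**Step 3: Telescoping.** Put $\pi_0=\pi$. Using (F2), then (4), then (F2) again,
$$\begin{aligned}-\log\mathbb E_{\pi_{t-1}}e^{-\beta\xi_t}&=\beta\,\mathbb E_{\pi_t}\xi_t+{\rm KL}(\pi_t\|\pi_{t-1})\\&\ge\tfrac\beta4\mathbb E_{\pi_t}\|U\|_F^2-32\beta q\|Z\|_{\rm op}^2-\log\mathbb E_{\pi_{t-1}}e^{-\beta\varphi_t}.\end{aligned}$$
The frame $C_t$ is independent of $\pi_{t-1}$. By Step 2 and Jensen's inequality, $-\log\mathbb E_{\pi_{t-1}}e^{-\beta\varphi_t}$ has nonnegative expectation. Also $\mathbb E_{\pi_t}\|U\|_F^2\ge\|\hat S_t-S_t\|_F^2$.

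The left sides sum over $t$ to $-\log\mathbb E_\pi e^{-\beta\sum_t\xi_t}$. By (F2), this is at most $\beta\,\mathbb E_\varrho\sum_t\xi_t+{\rm KL}(\varrho\|\pi)$. Take expectations and use $\mathbb E\xi_t\le\|D\|_F^2$. ∎

### A.3 Proof of the Theorem

We may assume $v>0$, because $\mathcal P_T(0)\subset\mathcal P_T(v)$ and $\Psi(v)\to0$ as $v\to0$.

**Step 1: The tuning parameters.** By (1) and the choice of $x$,
$$F(x)\lesssim\Psi(v)+\frac{d^2}{mT},\qquad\frac{\nu\sqrt d\,v}x\le\Psi(v).\tag{5}$$
Since $F\le d\nu$, equation (1) gives $x\ge v/\sqrt d$. Always $Nv\ge x$, and $Nv\le2x$ when $N\ge2$. Hence $1/(2\sqrt d)\le g\le1$. For $i\in I_1$ we have $0<h_i<1$ and $a_i^2x^2/h_i^2=f_i$.

**Step 2: Labels for the true motion.** Let $R_t=e^{\Omega_t}$. Choose orthonormal eigenvectors with $u_{i,t+1}=R_tu_{i,t}$, so that
$$S_t=(\mu+\sigma^2)I+\sum_ib_iu_{i,t}u_{i,t}^\top .$$
Let $L_t$ be the part of this sum over $I_2$, and let $S_t^\circ=S_t-L_t$. Both $S^\circ_t$ and $\tilde S_t$ have their eigenvalues among those of $S_t$, so Lemma 1 applies.

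Let $t_k$ be the first time in block $k$, and let $k(t)$ be the block containing $t$. Let $\delta_k$ be the sum of $\|R_{t+1}-R_t\|_F$ over the times $t<T$ in block $k$. By (F1), $\sum_k\delta_k\le vT$. Choose $j_k=1+\lfloor\delta_k/(Nv)\rfloor$. Then
$$\sum_kj_k\le2K,\qquad\sum_tj_{k(t)}\le2T,\tag{6}$$
$$\|R_{t_{k+1}}-R_{t_k}\|_F\le2gx\sqrt d\,j_k,\qquad\|R_t-R_{t_{k(t)}}\|_F\le2xj_{k(t)}.\tag{7}$$
The last bound uses $Nv\le2x$ when $N\ge2$. Its left side is zero when $N=1$.

**Step 3: The comparison law.** Under $\varrho$ the labels are fixed as above. Write $\tilde R_k=R_{t_k}+H_k$ and $\tilde u_{i,t}=u_{i,t}+e_{i,t}$. With $\zeta=\min\{1,gx^2\}$, define
$$H_1=\sqrt\zeta\,\Gamma,\qquad H_{k+1}=(1-g)H_k+x\sqrt{gj_k}\,\Gamma,$$
$$e_{i,1}=\sqrt\zeta\,\gamma,\qquad e_{i,t+1}=(1-h_i)R_t(\bar u_{i,t}-u_{i,t})+x\sqrt{j_{k(t)}/h_i}\,\gamma .$$

The matrices $H_k$ are independent of all the vectors $e_{i,t}$. The entries of $H_k$ are independent and centered, with a common variance $z_k/d$. Consequently
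$$\mathbb E_\varrho\|H_k\|_F^2=dz_k,\qquad\mathbb E_\varrho|H_k\bar u_{i,t}|^2\le z_k .$$
We have $z_{k+1}\le(1-g)z_k+gx^2j_k$. Projection onto the unit ball gives $|\bar u_{i,t}-u_{i,t}|\le|e_{i,t}|$, so
$$\mathbb E_\varrho|e_{i,t+1}|^2\le(1-h_i)\mathbb E_\varrho|e_{i,t}|^2+x^2j_{k(t)}/h_i .$$
Sum both recursions, using (6) and $K\min\{N,T\}\le2T$:
$$\sum_kz_k\le3Kx^2,\qquad\sum_tz_{k(t)}\le6Tx^2,\qquad\sum_t\mathbb E_\varrho|e_{i,t}|^2\le\frac{3Tx^2}{h_i^2}.\tag{8}$$

**Step 4: Approximation error.** If $O,U$ have orthonormal columns and $B$ is diagonal, then $\|OBO^\top-UBU^\top\|_F\le2\|(O-U)B\|_F$. Minimality of $(o_{i,t})$ and the triangle inequality give
$$\sum_{I_1}a_i^2|o_{i,t}-u_{i,t}|^2\le4\sum_{I_1}a_i^2|e_{i,t}|^2 .$$
By (8),
$$\sum_t\mathbb E_\varrho\|\tilde S_t-S_t^\circ\|_F^2\le32\sum_{I_1}a_i^2\sum_t\mathbb E_\varrho|e_{i,t}|^2+2T\sum_{I_0}a_i^2\le96\,TF(x).\tag{9}$$

**Step 5: Relative entropy.** We use the chain rule, revealing the labels, then the matrices, then the vectors. Corresponding transitions of $\varrho$ and $\pi$ are Gaussian with the same covariance.

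*Labels.* These contribute $(\log2)\sum_kj_k\le2K\le2+2Tv/x$.

*Initial values.* There are at most $2d$ columns. Each compares $\mathcal N(w,\zeta I/d)$, where $|w|=1$, with $\mathcal N(0,I/d)$. Together they contribute at most $d^2(1+\log(1/\zeta))\lesssim d^2\log(dmT)$.

*Kicks.* The conditional means differ by $R_{t_{k+1}}-R_{t_k}-gH_k$, and the variance per entry is $x^2gj_k/d$. By (6)–(8), the contribution is at most
$$\sum_kgd^2\Big(2j_k+\frac{z_k}{2x^2}\Big)\le6gKd^2\le6d^2+\frac{3d^{3/2}Tv}x .$$

*Drifts.* For eigenvector $i$ and $k=k(t)$, the conditional means differ by
$$(R_t-R_{t_k})\bar u_{i,t}-H_k\bar u_{i,t}-h_iR_t(\bar u_{i,t}-u_{i,t}).$$
The variance per entry is $x^2j_k/(dh_i)$. By (6)–(8), the contribution is at most
$$\frac{3dh_i}{2x^2}\sum_t\big(4x^2j_{k(t)}+z_{k(t)}+h_i^2\,\mathbb E_\varrho|e_{i,t}|^2\big)\le26\,dh_iT=26\,mTf_i .$$

Adding the four contributions gives
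$$\frac{{\rm KL}(\varrho\|\pi)}{mT}\lesssim F(x)+\frac{\nu\sqrt d\,v}x+\frac{d^2\log(dmT)}{mT}.\tag{10}$$

**Step 6: Conclusion.** If $q\ge1$, then $\nu\le\max_ia_i^2\le\kappa^2$. So (F3) gives $q\,\mathbb E\|C_t-S_t\|_{\rm op}^2\lesssim q\nu\le F(x)$. Insert this bound, (9) and (10) into Lemma 1, and use (5). The final projection onto the orbit at most doubles the distance to $M_t$. ∎

## Appendix B. Proof of Theorem 2 (Lower Bound)

The symbols $f_i$, $N$ and $D$ are defined anew in this appendix.

### B.1 A Family of Tilted Rotations

**Lemma 2.** Let $0<\eta\le1/1200$. Let $0\le f_i\le\min\{a_i^2,\nu\}$ with $\Phi=\sum_if_i>0$. Put
$$N=\lceil8d\nu/\Phi\rceil,\qquad y=\max_{i:f_i>0}\frac{f_i^{3/2}}{\nu a_i},$$
so that $8\le N\le9d\nu/\Phi$. Let $\psi_1,\dots,\psi_{4N}\in[0,1]$ equal $1$ at $N$ consecutive indices.

Then there exist $\Omega\in\mathfrak{so}(d)$, an integer $D\ge d^2/54$, and a finite set $\mathcal X\subset\mathfrak{so}(d)$ with $|\mathcal X|\ge3^D$, with the following properties. Write
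$$M_t^X=e^{\psi_tX}e^{t\Omega}\Lambda e^{-t\Omega}e^{-\psi_tX}.$$
For all distinct $X,X'\in\mathcal X$:

(a) $e^{N\Omega}=I$ and $\|\Omega\|_{\rm op}\le\frac\pi4\max_if_i/\nu$.

(b) $\|X\|_{\rm op}\le12\eta\min\{1,Ny\}$ and $\|[X,\Omega]\|_{\rm op}\le12\pi\eta y$.

(c) $\sum_{t=1}^{4N}\|M_t^X-M_t^0\|_F^2\le6\eta^2D/m$.

(d) $\sum_{t=1}^{4N}\|M_t^X-M_t^{X'}\|_F^2\ge\eta^2D/(400m)$.

*Proof.* **Step 1: Allocate private subspaces.** Consider the first $p$ indices and the last $p$ indices. If $d$ is odd, the remaining index has $a_i=0$. So one of the two sets, call it $P$, satisfies $\Phi_P:=\sum_Pf_i\ge\Phi/2$. Call the other $J$. The numbers $b_i$ have one sign on $P$ and the opposite sign on $J$, with zeros allowed.

For $i\in P$ let $w_i=pf_i/\Phi_P$. The indices with $w_i\ge1/2$ have total weight at least $p/2$. For each of them, let $n_i$ be the largest odd integer not exceeding $\max\{1,w_i\}$. Then $w_i/3\le n_i\le\min\{2w_i,p\}$.

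Select these indices in nonincreasing order of $n_i$, stopping when their sum $n$ first reaches $p/6$. Either one index was selected or $n<p/3$, so $n\le p$ in both cases. Choose disjoint sets $P_i\subset P$ with $i\in P_i$ and $|P_i|=n_i$, one for each selected $i$. Put $P'=\bigcup_iP_i$ and $D=pn$. Since $p\ge d/3$, we have $D\ge d^2/54$. Since $w_i\le df_i/\Phi$,
$$\frac{n_i}N\le\frac{f_i}{4\nu}\le\frac14.\tag{11}$$

**Step 2: Sweep each subspace.** The curve of unit vectors
$$t\mapsto n_i^{-1/2}\Big(1,\ \big(\sqrt2\cos\tfrac{2\pi lt}N,\ \sqrt2\sin\tfrac{2\pi lt}N\big)_{1\le l\le(n_i-1)/2}\Big)$$
is generated by a skew matrix of norm at most $\pi n_i/N$, whose flow has period $N$. Place this curve isometrically in $\mathbb R^{P_i}$ so that it starts at the $i$-th coordinate vector, and call it $q_i(t)$. Discrete Fourier orthogonality gives
$$\sum_tq_i(t)q_i(t)^\top=\frac N{n_i}I_{P_i}\tag{12}$$
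over any $N$ consecutive integers. Let $\Omega$ be the direct sum of the generators, extended by zero. Then (11) gives (a).

**Step 3: Every tilt is visible on average.** Let $A_t=e^{t\Omega}(\Lambda-\mu I)e^{-t\Omega}$. This matrix preserves $\mathbb R^{P'}$ and $\mathbb R^J$. Its restrictions $A_t'$ and $A''$ to these spaces are semidefinite with opposite signs. Moreover $(A_t')^2\succeq\sum_ia_i^2q_i(t)q_i(t)^\top$, where the sum is over selected indices.

For $G\in\mathbb R^{J\times P'}$, let $X(G)$ be the skew matrix whose $(J,P')$ block is $G$, whose $(P',J)$ block is $-G^\top$, and which is zero elsewhere. The $(J,P')$ block of $[X(G),A_t]$ is $GA_t'-A''G$. Because the signs are opposite, $\langle GA'_t,A''G\rangle\le0$. Hence $\|[X(G),A_t]\|_F\ge\|GA_t'\|_F$.

Let $E$ and $\Theta$ be the diagonal matrices on $\mathbb R^{P'}$ whose entries on $P_i$ are $\sqrt{\nu n_i/(Na_i^2)}$ and $n_i/N$, respectively. By (12),
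$$\mathcal Q(G):=\sum_{t=1}^{4N}\psi_t^2\|[X(G),A_t]\|_F^2\ \ge\ \nu\|GE^{-1}\|_F^2.\tag{13}$$
By (11), $\|E\|_{\rm op}\le1$ and $\|E\Theta\|_{\rm op}\le y$.

**Step 4: Pack the tilts.** Give $G$ the Gaussian density proportional to $\exp(-m\mathcal Q(G)/(2\eta^2))$. Then $\mathbb E\mathcal Q(G)=\eta^2D/m$.

Let $\Gamma$ be a $p\times n$ matrix of independent $\mathcal N(0,1/d)$ entries. By (13), the covariance of $G$ is dominated by that of $\eta\Gamma E$. So $\eta\Gamma E$ has the law of $G$ plus an independent centered Gaussian matrix. Jensen's inequality and (F4) give
$$\mathbb E\|G\|_{\rm op}\le2\eta,\qquad\mathbb E\|G\Theta\|_{\rm op}\le2\eta y .$$
By Markov's inequality, the set
$$\mathcal K=\{G:\ \|G\|_{\rm op}\le12\eta,\ \ \|G\Theta\|_{\rm op}\le12\eta y,\ \ \mathcal Q(G)\le6\eta^2D/m\}$$
has probability at least $1/2$.

Put $\rho=\frac\eta{10}\sqrt{D/m}$. A ball of radius $\rho$ in the norm $\sqrt{\mathcal Q}$ is a Euclidean ball of radius $\sqrt D/10$ in standard Gaussian coordinates. Its volume there is at most $(2\pi e/100)^{D/2}$, so its probability is at most $(e/100)^{D/2}\le6^{-D}$. A maximal $\rho$-separated subset of $\mathcal K$ therefore has at least $6^D/2\ge3^D$ points. Let $\mathcal X$ be its image under $G\mapsto X(G)$.

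We have $\|X\|_{\rm op}=\|G\|_{\rm op}$ and $\|[X,\Omega]\|_{\rm op}=\|G\,\Omega|_{P'}\|_{\rm op}$. Also $\|\Theta^{-1}\|_{\rm op}\le N$ and $\|\Theta^{-1}\Omega|_{P'}\|_{\rm op}\le\pi$. This proves (b).

**Step 5: Control the nonlinearity.** For skew $Y$, Taylor's formula with integral remainder gives
$$\|e^YAe^{-Y}-A\|_F\le\|[Y,A]\|_F,\qquad\|e^YAe^{-Y}-A-[Y,A]\|_F\le\|Y\|_{\rm op}\|[Y,A]\|_F .$$
Apply these with $Y=\psi_tX$ and $A=A_t$. The first gives (c). By the second, the square root of the sum in (d) is at least
$$\Big(\frac1{10}-24\sqrt6\,\eta\Big)\eta\sqrt{\frac Dm}\ \ge\ \frac\eta{20}\sqrt{\frac Dm}.$$
This proves (d). ∎

**Lemma 3 (Loss per epoch).** In Lemma 2, let $X$ be uniform on $\mathcal X$, and let $\mathbf C$ be the $4N$ frames generated by $M^X$. Let $W$ be side information with $I(X;W\mid\mathbf C)\le(D/10)\log2$. Every estimator based on $(\mathbf C,W)$ satisfies
$$\sum_{t=1}^{4N}\mathbb E\|\hat M_t-M_t^X\|_F^2\ \ge\ \frac{\eta^2D}{6400\,m}\ \ge\ c_1\eta^2N\Phi .$$

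*Proof.* For $S,S'\succeq I$, the symmetrized relative entropy between $\mathcal N(0,S)$ and $\mathcal N(0,S')$ equals
$$\tfrac12\|S^{-1/2}(S-S')S'^{-1/2}\|_F^2\le\tfrac12\|S-S'\|_F^2 .$$
Comparing with the frames generated by $M^0$ and using (c), we get $I(X;\mathbf C)\le3\eta^2D$. By Fano's inequality, any guess of $X$ is wrong with probability at least
$$1-\frac{3\eta^2D+(D/10+1)\log2}{D\log3}\ge\frac14 .$$
Use the guess whose trajectory is nearest to $(\hat M_t)$. When it is wrong, (d) shows that the total loss is at least $\eta^2D/(1600m)$. The final inequality of the lemma follows from $N\Phi\le9d^2/m$ and $D\ge d^2/54$. ∎

### B.2 Proof of the Theorem

**Step 1: Concatenate epochs.** Take $f_i=f_i(x_*)$, so that $\Phi=\Psi(v)$ and $y\le x_*$. By (1),
$$\frac yN\le\frac{x_*\Phi}{8d\nu}=\frac v{8\sqrt d}.\tag{14}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(1,4)$ and equals $1$ on $[2,3]$. Apply Lemma 2 with $\psi_s=\chi(s/N)$.

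Draw $X_0,X_1,\dots$ independently and uniformly from $\mathcal X$. For $t=4Nk+s$ with $1\le s\le4N$, put
$$Y_t=\psi_sX_k,\qquad Q_t=e^{Y_t}e^{t\Omega},\qquad M_t=Q_t\Lambda Q_t^\top .$$
Since $e^{N\Omega}=I$, epoch $k$ is a copy of $M^{X_k}$.

**Step 2: Check the budget.** Let $R_t=Q_{t+1}Q_t^\top=e^{Y_{t+1}}e^\Omega e^{-Y_t}$. Because $\psi_1=\psi_2=0$, any three consecutive matrices $Y_t$ are multiples of a single $X\in\mathcal X$. Their coefficients are values of $\chi$ at three points spaced $1/N$ apart.

Write $Y_{t+1}-Y_t=\delta X$ and $Y_t-Y_{t-1}=\delta'X$. Then $|\delta'|\le\|\chi'\|_\infty/N$ and $|\delta-\delta'|\le\|\chi''\|_\infty/N^2$. We have the exact identity
$$e^{-Y_t}(R_t-R_{t-1})e^{Y_t}=e^{\delta X}e^\Omega-e^\Omega e^{\delta'X}.$$
By (F1), property (b) and (14),
$$\|R_t-R_{t-1}\|_{\rm op}\le|\delta-\delta'|\,\|X\|_{\rm op}+|\delta'|\,\|[X,\Omega]\|_{\rm op}\le c_2\eta\,v/\sqrt d .$$

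Also $\|R_t-I\|_{\rm op}\le\pi/4+12\eta<4/5$. The principal logarithm $\Omega_t=\log R_t$ is therefore real and skew, with $\|\Omega_t\|_{\rm op}\le2\arcsin(2/5)<1$. Its power series shows that the logarithm is $5$-Lipschitz on $\{\|R-I\|_{\rm op}\le4/5\}$. Take $\eta=\min\{1/1200,1/(5c_2)\}$. Then $\|\Omega_{t+1}-\Omega_t\|_{\rm op}\le v/\sqrt d$, so every realization lies in $\mathcal P_T(v)$. The pair $(M_1,\Omega_1)$ is the same in all realizations.

**Step 3: Add the losses.** The hypothesis on $T$ gives $T\ge4N$, so there are at least $T/(8N)$ complete epochs. The frames outside epoch $k$ are independent of the pair formed by $X_k$ and the frames inside it. Lemma 3 thus applies to every epoch. The risk, averaged over the realizations, is at least $c_1\eta^2\Psi(v)/8$, and some realization has at least this risk. ∎

## Appendix C. Proof of Theorem 3 (Memory Threshold)

### C.1 Necessity

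Apply Lemma 2 with $f_i=\min\{a_i^2,\nu\omega\}$, $\psi_t\equiv1$ and $\eta=1/1200$. Draw one $X$ uniformly from $\mathcal X$ and keep it for all time:
$$M_t=e^Xe^{t\Omega}\Lambda e^{-t\Omega}e^{-X}.$$
This motion has the constant angular velocity $\Omega^*=e^X\Omega e^{-X}$, and $\|\Omega^*\|_{\rm op}\le\omega$ by (a).

During an epoch of $4N$ frames, the outputs depend only on those frames $\mathbf C$ and on the state $W$ at the start of the epoch. Moreover,
$$I(X;W\mid\mathbf C)\le B\log2\le(D/10)\log2 .$$
So Lemma 3 applies in every epoch. For $T\ge4N$, the risk averaged over $X$ is at least $c_1\eta^2\Phi/8$. Since $\mathcal X$ is finite, one $X$ attains this bound for infinitely many $T$. ∎

### C.2 Sufficiency

**Step 1: The tracker.** Let $s_0=\|S_t\|_F$, a known number in $[1,\kappa\sqrt d]$. Fix $0<\delta\le1/10$ and a window length $n$, both chosen below. Let $\mathcal N\subset SO(d)$ be a $\delta/(2ns_0)$-net in operator norm, with $\log|\mathcal N|\lesssim d^2\log(dn/\delta)$. Order it cyclically.

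During the window $t_0+1,\dots,t_0+n$, the tracker holds a candidate $R\in\mathcal N$. At step $s$ it forms $R^{-s}C_{t_0+s}R^s$, clips the entries to $[-n,n]$, and rounds them to multiples of $\delta/d$. It adds the result to a stored sum, which is reset in each window.

Let $A_s$ be the running mean. The output is an orbit point nearest to $R^sA_sR^{-s}-\sigma^2I$. At the end of the window, the tracker keeps $R$ if $\|A_n\|_F\ge s_0-3\delta$, and otherwise switches to the next candidate. It uses $B\lesssim d^2\log(dn/\delta)$ bits.

**Step 2: Typical windows.** Let $Y_s=R^{-s}S_{t_0+s}R^s$, with running mean $\bar Y_s$. Call a window *typical* if $\|A_s-\bar Y_s\|_F\le2\delta$ for all $s\ge\delta n$.

Given the past, the unclipped matrices are independent with means $Y_s$, and their entries have subexponential norm $\lesssim1$. Rounding contributes at most $\delta$ in Frobenius norm. Apply Bernstein's inequality [19, Thm. 2.8.1] to each entry at deviation $\delta/d$, and take a union bound that also excludes clipping. A window is then atypical with probability at most
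$$p_0=4nd^2\exp(-c_\kappa n\delta^3/d^2),$$
where $c_\kappa>0$ depends only on $\kappa$. Choose $n\asymp(d/\delta)^5$ large enough that $p_0|\mathcal N|\le\delta$.

**Step 3: Switches are rare.** Consider a candidate nearest to $e^{\Omega^*}$. For it, all the $Y_s$ lie within $\delta$ of one matrix of norm $s_0$. This candidate is therefore kept in every typical window. Any $|\mathcal N|$ successive switches include one away from this candidate, and so include an atypical window. The long-run expected fraction of windows that end in a switch is thus at most $p_0|\mathcal N|\le\delta$.

**Step 4: The other windows are accurate.** In a typical window without a switch, $\|\bar Y_n\|_F\ge s_0-5\delta$. Every $Y_s$ has norm $s_0$, so
$$\frac1n\sum_s\|Y_s-\bar Y_n\|_F^2=s_0^2-\|\bar Y_n\|_F^2\le10s_0\delta .$$
Hardy's inequality gives $\sum_s\|\bar Y_s-\bar Y_n\|_F^2\le4\sum_s\|Y_s-\bar Y_n\|_F^2$. The loss at step $s$ is at most $4\|A_s-Y_s\|_F^2$. Hence the frames with $s\ge\delta n$ have total loss $\lesssim ns_0\delta$.

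Every other frame has loss at most $4s_0^2$, and the long-run expected fraction of such frames is at most $3\delta$. Therefore $\limsup_T\mathcal R_T\lesssim d\delta$. Take $\delta$ to be a sufficiently small $\kappa$-dependent multiple of $\varepsilon/d$. ∎

## Appendix D. Proofs for Section 4

### D.1 The Corollaries

Substitute $z=\nu x$ and put $\bar F(z)=\sum_i\min\{a_i^2,(a_iz)^{2/3},\nu\}$. For $v>0$, the value $\Psi(v)$ is the height at which the nondecreasing function $\bar F(z)$ meets the decreasing function $\vartheta/z$. In particular, it lies between $\bar F(z)$ and $\vartheta/z$ for every $z>0$.

*Corollary 1.* We have $\bar F(z)\le(z\|\Lambda-\mu I\|_{2/3})^{2/3}$, with equality for small $z$. The right side meets $\vartheta/z$ at height $(\vartheta\|\Lambda-\mu I\|_{2/3})^{2/5}$. The crossing point tends to zero with $v$. ∎

*Corollary 2.* Here $\mu=0$ and $\bar F(z)=\min\{ra^2,r\nu,r(az)^{2/3}\}$. Hence
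$$\frac{\Psi(v)}{ra^2}=\min\Big\{1,\ \frac\nu{a^2},\ \Big(\frac\vartheta{ra^4}\Big)^{2/5}\Big\}.$$
Both claims follow from (3). ∎

*Corollary 3.* Here $\mu=0$, we may take $\kappa=2$, and $\nu\ge1\ge a_i^2$. Implied constants may depend on $\alpha$.

For $1/2<\alpha<3/2$, take $z=\vartheta^{2\alpha/(4\alpha-1)}$ and $k=z^{-1/(2\alpha)}\in[1,d]$. Then
$$\bar F(z)=z^{2/3}\sum_{i\le\min\{k,p\}}i^{-2\alpha/3}+\sum_{k<i\le p}i^{-2\alpha}\asymp z^{1-1/(2\alpha)}=\frac\vartheta z=\vartheta^{\frac{2\alpha-1}{4\alpha-1}} .$$
For $\alpha>3/2$, we have $\bar F(z)\asymp z^{2/3}$ for all $z\le1$, and we take $z=\vartheta^{3/5}$. In both cases, apply (3). ∎

### D.2 Proof of Proposition 1

**Step 1: Piecewise constant rotation.** Let $K\ge1$ be an integer. Cut time greedily into intervals $[s,s']$ such that $s'-s\le T/K$ and the variation of $\Omega_t$ inside the interval is at most $vT/K$. Each constraint causes fewer than $K$ cuts, so there are at most $2K$ intervals. On each interval, replace the motion by the constant rotation that starts from $(M_s,e^{\Omega_s})$. By (F1), this changes each $M_t$ by at most $2av(T/K)^2$ in Frobenius norm.

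**Step 2: Counting.** A velocity with zero hidden part is block off-diagonal with respect to the range and kernel of $M_s$. Hence $\Omega_s$ and $e^{\Omega_s}-I$ have rank at most $2r$.

Consider the set of pairs $(M,R)\in\mathcal O_\Lambda\times SO(d)$ with $\operatorname{rank}(R-I)\le2r$. Discretizing the low-rank factors of $M$ and $R-I$ shows that this set contains a Frobenius $(dmT)^{-2}$-net of log-cardinality $\lesssim\mathcal D$. Rounding a pair to the net changes its trajectory by $\lesssim T(dmT)^{-2}$ per frame. Counting partitions and net points gives a family of trajectories of log-cardinality $\lesssim K\mathcal D$.

**Step 3: Aggregation.** Apply Lemma 1 with $q=0$, the uniform prior on this family, and a point mass $\varrho$ at the approximating trajectory. After projection onto the orbit,
$$\mathcal R_T\lesssim a^2v^2(T/K)^4+\frac{K\mathcal D}{mT}.$$
The choice $K=1+\lfloor T(a^2v^2m/\mathcal D)^{1/5}\rfloor$ gives the claim. ∎
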